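# Search Process and Cross-Bifix Spectra: Characterization and Enumeration

Claude

*Autonomous unpublished manuscript*

*Abstract* — **The duration of a search for one of $M$ sequences of length $N$ in random data is governed by their cross-bifix spectrum, the table of all suffix–prefix overlaps. This paper determines which tables are spectra and how many spectra there are. Over an unrestricted alphabet, a table is a spectrum if and only if it obeys one local rule. It therefore suffices to test the sequences eight at a time, and eight is best possible. The binary logarithm of the number of spectra is $(1+o(1))MK(\log M+K/2)$ as $K\to\infty$, uniformly in $M$. Here $K=\log N$ for an unrestricted alphabet, and $K=\log(N/\log 2M)$ for any fixed alphabet of at least two symbols. For a fixed memoryless source and $\log M=o(\log N)$, the search duration has $2^{(d/2+o(1))M\log^2N}$ possible distributions, where $d$ is an arithmetic rank of the symbol probabilities.**

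## I. Introduction

A search inspects a random stream until one of $M$ given sequences of length $N$ appears. Bajic, Stefanovic and Vukobratovic [1] expressed the distribution of its duration through tail probabilities and the cross-bifix spectrum, and proposed that sets of sequences be designed from this spectrum. Such a design raises two questions. Which spectra are available, and how much freedom do they offer?

For one sequence both answers are known. After Nielsen's analysis of the search [2], Guibas and Odlyzko [3] characterized the possible bifix patterns by two propagation rules. They also showed that the logarithm of their number has order $\log^2N$. (All logarithms are binary.) The lower bound was refined in [4], and its leading constant $1/2$ was proved exact by Rivals, Sweering and Wang [5], four decades after [3].

Less is known for sets. The overlaps of one ordered pair are described in [6]. Treating the pairs separately bounds the logarithm of the number of spectra only by $(1/2+o(1))M^2\log^2N$. Braga and Meidanis [7] realized any prescribed set of overlapping pairs, without prescribing the lengths. Chikhi, Medvedev, Milanič and Raskhodnikova [8] found a necessary rule for the lengths of shortest overlaps, which is sufficient for trees but not in general. Matrices of longest overlaps were characterized, with a polynomial recognition algorithm, in [9]. A full table can also be tested by merging all positions that it declares equal [10], but the resulting chains of equalities may pass through arbitrarily many sequences.

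This paper extends both single-sequence results to sets. The next section fixes the notation. Section III gives a local characterization for an unrestricted alphabet. Section IV finds the asymptotic logarithm of the number of spectra, for unrestricted and for fixed alphabets. Section V counts the distributions of the search duration in data that need not be equiprobable, when $\log M=o(\log N)$.

## II. Cross-Bifix Tables and Detours

Let $P_1,\dots,P_M$ be distinct sequences of length $N$, and let $P_i[t]$ be symbol no. $t$ of $P_i$. As in [1], the indicator $h_{ij}^{(n)}$ equals 1 if the last $n$ symbols of $P_i$ are the first $n$ symbols of $P_j$, and 0 otherwise. The default values are $h_{ij}^{(0)}=1$ for all $i,j$, and $h_{ij}^{(N)}=1$ exactly when $i=j$.

The data symbols are independent and take the values $0,\dots,L-1$ with positive probabilities $p_0,\dots,p_{L-1}$. The probability of a word $w$ is $\Pr(w)$, and $r_j^{(m)}$ is the probability of the last $m$ symbols of $P_j$. Let $\Pr^{(j)}\{k\}$ be the probability that the search stops at test $k$ with $P_j$. Decomposition by the first success gives [1]

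$$\Pr{}^{(j)}\{k\}=r_j^{(N)}-\sum_{i=1}^M\sum_{m=1}^{k-1}h_{ij}^{(N-m')}\,r_j^{(m')}\Pr{}^{(i)}\{k-m\},\qquad m'=\min(m,N). \tag{1}$$

The distribution of the duration is $\Pr\{k\}=\sum_j\Pr^{(j)}\{k\}$.

A **table** is any choice of binary values $h_{ij}^{(n)}$, $0\le n\le N$, with the stated defaults. A triple $(i,j,n)$ with $h_{ij}^{(n)}=1$ is an **entry** of length $n$, in row $i$ and column $j$. A table is a **spectrum** if it arises from sequences over some finite alphabet.

Consider a triple $(i,j,m)$ with $1\le m\le N$, not necessarily an entry. A **detour** for it consists of three entries

$$(i,j',\alpha),\quad(i',j',\beta),\quad(i',j,\gamma),\qquad \alpha-\beta+\gamma=m. \tag{2}$$

The indices need not be distinct. The detour **covers** those positions $t\in\{1,\dots,m\}$ for which $m-\alpha<t\le\gamma$.

For example, let $P_1=\mathbf{0011}$, $P_2=\mathbf{0110}$ and $P_3=\mathbf{1100}$. The entries $(1,2,3)$, $(2,2,4)$, $(2,3,3)$ form a detour for $(1,3,2)$ that covers both positions.

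In a spectrum, every covered position satisfies

$$P_j[t]=P_{i'}[N-\gamma+t]=P_{j'}[t-m+\alpha]=P_i[N-m+t].$$

Every spectrum therefore obeys the following rule.

**Detour rule.** *If at most three detours for $(i,j,m)$ together cover all of $1,\dots,m$, then $(i,j,m)$ is an entry.*

The following sections prove the converse and evaluate:

- $\kappa(M,N)$ – the number of spectra;
- $\kappa_L(M,N)$ – the number of spectra of $L$-ary sequences;
- $\nu(M,N)$ – the number of distributions $\Pr\{\cdot\}$ for a given source.

## III. In Quest for Sequences with a Given Table

Suppose that a table obeys the detour rule. The case of a single detour says that, for $a,b\le n\le a+b$,

$$(i,j,n),\ (i',j,a),\ (i,j',b)\ \text{ entries}\quad\Longrightarrow\quad(i',j',a+b-n)\ \text{ is an entry}. \tag{3}$$

This is the counterpart of forward propagation in [3] and of the rule in [8].

### A. Construction

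By (3) with $a=b=n$, the entries of length $n$ split into **classes** of the form $I\times J\times\{n\}$. Different classes of the same length have disjoint rows and disjoint columns.

A word of length $n$ is assigned to each class, and so to each of its entries, by induction on $n$. The following nesting property is maintained: within a column, shorter words are prefixes of longer ones, and within a row they are suffixes. Length 0 receives the empty word.

Take an entry $(i,j,n)$ with $n\ge1$. Let $(i',j,a)$ be a longest entry of column $j$ with $a<n$, and let $u$ be its word. Let $(i,j',b)$ be a longest entry of row $i$ with $b<n$, and let $v$ be its word. The words $u$ and $v$ are the prefix and suffix **parents**.

The parents depend only on the class. Indeed, if $(i,j_2,n)$ is an entry, then so is $(i',j_2,a)$ by (3), and its word is again $u$. The same argument applies with $j$ and $j_2$ exchanged, and to rows.

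There are two cases.

- If $a+b\ge n$, then (3) gives the entry $(i',j',a+b-n)$. Its word is a suffix of $u$ and a prefix of $v$. Hence exactly one word $z$ of length $n$ begins with $u$ and ends with $v$. The class receives $z$ and is called **closed**.
- If $a+b<n$, the class receives $z=ugv$ and is called **open**. Here $g$ consists of $n-a-b$ distinct symbols never used before. This step is the operation of [7].

Both cases preserve nesting. Define $P_i$ as the word of $(i,i,N)$. By nesting, every entry is a true cross-bifix of these sequences.

Each constructed word is covered by its two parents and its own new symbols. Induction therefore gives:

**(∗)** *Let $z$ be the word of an open class. Every occurrence of one of its new symbols in a constructed word extends, inside that word, to an occurrence of $z$.*

### B. Absence of other cross-bifixes

Suppose that some true cross-bifix $(i,j,m)$, $m\le N$, is not an entry. Choose $m$ minimal, and let $w$ be the common word.

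Let $(i_1,j,\gamma)$ be a shortest entry of column $j$ with $\gamma\ge m$. Its word $z$ begins with $w$, and its prefix parent $u$ has length $a<m$. Likewise take a shortest entry of row $i$ of length at least $m$. Its word $z'$ ends with $w$, and its suffix parent $v$ has length $b<m$.

Assume first that the class of $z$ is open. Then $w[a+1]$ is one of its new symbols. By (∗), a copy of $z$ starts in $z'$ where the suffix $w$ starts, which forces $z=w$. This copy is a suffix of $z'$ longer than $v$, so it lies in neither parent of $z'$. By (∗) applied to those parents, the occurrence of $w[a+1]$ lies in neither of them. It is thus a new symbol of the class of $z'$. The two classes coincide and contain $(i,j,m)$, a contradiction. By symmetry, the class of $z'$ cannot be open either.

Both classes are therefore closed, and the required detours can be exhibited.

1. Let $(i_1,j_1,\beta)$ be an entry giving the suffix parent of $z$. Since the class is closed, $1\le\gamma-\beta\le a$. Deleting the first $\gamma-\beta$ symbols of $w$ leaves a prefix of $P_{j_1}$. By minimality, $(i,j_1,m-\gamma+\beta)$ is an entry. With $(i_1,j_1,\beta)$ and $(i_1,j,\gamma)$ it forms a detour that covers all $t$ with $a<t\le m$.
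2. The mirror argument, applied to $z'$, gives a detour that covers all $t\le m-b$.
3. If $a>m-b$, let $(i',j,a)$ and $(i,j',b)$ be entries with words $u$ and $v$. The part of $w$ at positions $m-b+1,\dots,a$ is a suffix of $u$ and a prefix of $v$. By minimality, $(i',j',a+b-m)$ is an entry. These three entries form a detour that covers $m-b<t\le a$.

All positions are covered, so the rule makes $(i,j,m)$ an entry. This contradiction shows that the constructed sequences have exactly the given table. The case $m=N$ shows that they are distinct.

### C. Eight sequences

One application of the rule involves at most four rows and four columns, hence at most eight sequences. The following example needs all eight.

Take eight sequences of length $N\ge5$. Four end as shown at the left, and four begin as shown at the top. Every other position holds a symbol used nowhere else. The array lists the lengths of all non-default entries.

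| | 2345… | 45… | 34… | 1234… |
|---|---|---|---|---|
| …1234 | **3** | 1 | 2 | 4 |
| …2345 | 4 | 2 | | |
| …23 | 2 | | 1 | |
| …12 | 1 | | | 2 |

Delete the bold entry. The remaining entries are all true, so the rule can fail only at the deleted triple.

A detour that covers a position has $\alpha,\beta,\gamma>0$. The deleted triple has exactly three such detours, one through each remaining diagonal cell, and they cover the single positions 3, 2 and 1. The rule thus fails for the whole table, but holds for its restriction to any seven sequences.

The section has proved the following.

**Theorem 1.** *For any table, these statements are equivalent:*

1. *It is the spectrum of $M$ sequences over some finite alphabet.*
2. *It obeys the detour rule.*
3. *Its restriction to every set of at most eight indices is a spectrum over some finite alphabet.*

*Three detours cannot be replaced by two, nor eight indices by seven.*

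## IV. Number of Spectra

Two cases are treated together. For an unrestricted alphabet put $K=\log N$. For a fixed $L\ge2$ put $K=\log(N/\log 2M)$. Throughout, $K$ is large and $M\ge1$ is arbitrary. Implied constants depend at most on $L$.

### A. Layered sets

Choose permutations $\pi_1,\dots,\pi_F$ of $\{1,\dots,M\}$, and let $\pi_{F+1}$ be the identity. Every row and every column holds a word, initially empty. In layer $f=1,\dots,F+1$, form for each $i$

$$z_{f,i}=(\text{word of column }\pi_f(i))\;g_{f,i}\;(\text{word of row }i), \tag{4}$$

where $g_{f,i}$ is a new letter. This word replaces the words of that column and that row. The final sequences are $z_{F+1,i}$.

Their nonempty cross-bifixes are exactly the words $z_{f,i}$, each in row $i$ and column $\pi_f(i)$ only. To see this, let $w$ be a cross-bifix in row $i$ and column $j$, and let $f$ be the highest layer of its letters. Then $w$ is a prefix of the layer-$f$ word of column $j$ that reaches its central letter. It is also a suffix of the layer-$f$ word of row $i$ that reaches its central letter. These letters must coincide, so $j=\pi_f(i)$ and $w=z_{f,i}$.

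Now replace each letter by a **block**, made of a head of length $\lambda$ and a filler.

- Over an unrestricted alphabet, the head is a private symbol, and $\lambda=1$.
- Over $L$ symbols, the head is $110$ followed by the binary serial number of the letter, with a 0 after every digit. Thus $\lambda=3+2\lceil\log (M(F+1))\rceil$.
- A filler is any concatenation of pieces $0$ and $x0$ with $x\ne0$. Over an unrestricted alphabet only zeros are used.

The replacement creates no further cross-bifixes. In the $L$-ary case, sequences begin with 11 and end with 0, and 11 occurs only at the start of a block. So in both cases a cross-bifix, viewed as a suffix, consists of whole blocks. Their heads identify the same blocks in the prefix.

In layer $f\le F$, let each filler consist of fewer than $2^f$ zeros. By induction, the words of that layer have length at most $2^f(\lambda+f)-\lambda$. For $F=\lfloor K-2\log K\rfloor$ this gives enough room, since $2^{F+1}(\lambda+F)\le N$. Zeros in the last layer bring every sequence to length $N$.

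The spectrum reveals all permutations and all filler lengths. The number of spectra is therefore at least

$$(M!)^F\,2^{MF(F+1)/2}\ \ge\ 2^{MF(\log M+F/2-2)}. \tag{5}$$

### B. Short systems of equations

An **equation** states that two factors of the sequences, given by their positions, are equal. It can be written in $O(\log MN)$ bits. A system **implies** an equation if each pair of positions equated by the latter is linked by a chain of pairs equated by the system. Every entry is an equation.

The theorem of Fine and Wilf [11] will be used: a word with periods $p,q$ and length at least $p+q$ has period $\gcd(p,q)$. In both lemmas below, $\ell\ge16$ is a power of two. The anchors in the first proof follow the synchronizing sets of Kempa and Kociumaka [12].

**Lemma 1.** *For any collection of strings of total length $\Lambda$, some $O(\Lambda/\ell)$ true equations imply all true equations of length at least $\ell$ between their factors.*

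*Proof.* Put $\tau=\ell/2$. A *window* is a factor of length $\tau$. It is *periodic* if it has a period at most $\tau/4$. A *run* is a maximal succession of periodic windows at consecutive positions.

By the theorem of Fine and Wilf, two periodic windows that start at most $\tau/2$ apart have the same least period, and their union has that period. Hence they lie in one run. There are thus at most $2\Lambda/\tau$ runs, and each spans a factor with the least period of its windows.

Rank the distinct aperiodic windows uniformly at random. Call the starting positions of the following windows *anchors*:

- the first and the last window of each run, and the first occurrence in it of its lexicographically least window;
- any window that is first or last among $\tau/4$ consecutive aperiodic windows and has the least rank among them.

These $\tau/4$ windows are distinct words, since otherwise one would be periodic. A position is therefore an anchor of the second kind with probability at most $8/\tau$. Fix a ranking with $O(\Lambda/\ell)$ anchors.

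Write one equation for the period of each run. Sort the anchors by the strings that start at them, and equate the longest common prefixes of neighbours in this order. Do the same leftwards. These equations imply the whole common extension, in both directions, of any two anchors.

Consider two equal factors of length at least $\ell$. Each has at least $\tau+1$ windows.

If all these windows are aperiodic, one of least rank gives an anchor at the same offset in both factors. If both types occur, so does a periodic window next to an aperiodic one. In either case the equality is implied.

If all are periodic, the factors lie in runs with the same least period $p$ and the same set of windows. The lexicographically least window occurs at the same offset in both factors. These occurrences differ from anchors by multiples of $p$, so their equality is implied. The two period equations extend it to the whole factors. ∎

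A **band** is a range of lengths $[\ell,R\ell)$, with $R\ge2$ an integer. Its **text** consists of $2M$ separate strings, the prefixes and suffixes of length $\min(R\ell,N)$ of the sequences. A word of any length is **frequent** for the band if it has at least $8R^3$ occurrences in this text.

**Lemma 2.** *Some $O(M)$ true equations imply every entry whose word has its length in a given band and is frequent for that band. The constant does not depend on $R$.*

*Proof.* Call a word with length in the band *periodic* if it has a period at most $\ell/8$. An aperiodic one occurs at most $8R$ times in each string of the text. If it is frequent, it thus occurs in at least $R^2$ strings.

For each sequence select its longest frequent aperiodic prefix with length in the band, and its longest such suffix, where these exist. Sample the strings of the text independently with probability $1/R$. A selected word occurs in no sampled string with probability at most $(1-1/R)^{R^2}\le1/R$.

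Form a dictionary from the sampled strings, the selected words that were missed, and all prefixes and suffixes of length $\min(2\ell,N)$. Its expected total length is at most $8M\ell$. Fix a sample that meets this bound, and take the $O(M)$ equations of Lemma 1.

Add one equation from each selected word to a copy in the dictionary. Whenever the first or last $\ell$ symbols of a sequence have least period at most $\ell/8$, add one equation that continues this period as far as it holds.

If the word of an entry is frequent and aperiodic, both its occurrences lie in selected words. They are equated to equal factors of the dictionary, so the entry is implied.

If the word has least period $p\le\ell/8$, then $p$ is also the least period of its first and of its last $\ell$ symbols. Both occurrences are thus implied to have period $p$. In the prefix occurrence, the first $\ell$ symbols lie in the dictionary. In the suffix occurrence, a shift by a multiple of $p$ moves the first $\ell$ symbols into the last $2\ell$, which also lie in the dictionary. These two factors are equated, and periodicity implies the rest. ∎

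### C. A record of the spectrum

A **node** is a word of length $1,\dots,N-1$ that is a suffix of some $P_i$ and a prefix of some $P_j$. It lies in every such row $i$ and column $j$.

For a node $z$ of length $n$, let $u$ and $v$ be its longest proper prefix and its longest proper suffix that are nodes or empty. Denote their lengths by $a$ and $b$. In every column of $z$, its predecessor is $u$, and in every row it is $v$.

Choose

$$s=\Big\lfloor\frac{\log K}{12}\Big\rfloor,\qquad D=8\cdot2^{3s},\qquad s'=D^2s,\qquad D'=8\cdot2^{3s'}. \tag{6}$$

Then $Ds'=O(K^{3/4}\log K)$.

Put $\ell_0=16$ for an unrestricted alphabet. Otherwise let $\ell_0$ be the least power of two that is at least $16\log2M$. Starting at $\ell_0$, divide the lengths below $N$ into **small bands** of ratio $2^s$, and also into **large bands** of ratio $2^{s'}$. There are $B\le K/s+1$ small bands and $B'\le K/s'+1$ large ones. Each small band lies in a large one.

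A node is **wide** if $a+b\le(1+1/s)n$, and **narrow** otherwise. In a narrow node, $u$ and $v$ share a word $c$ with

$$|c|=a+b-n>n/s. \tag{7}$$

Being a suffix of $u$ and a prefix of $v$, the word $c$ is itself a node. The wide nodes will account for the leading term, and the narrow ones only for the error.

*Wide nodes.* In a small band $[\ell,2^s\ell)$, at most $2M$ nodes have $a<\ell$ or $b<\ell$, since each is the first of this band in a column or a row. Every other wide node satisfies

$$\log\frac na+\log\frac nb\ \ge\ \log\frac{4n^2}{(a+b)^2}\ \ge\ 2-2\log(1+1/s).$$

By telescoping, the terms $\log(n/a)$ sum to at most $s$ along each column. The same holds for the terms $\log(n/b)$ along each row. A small band therefore contains at most

$$W=\Big\lceil2M+\frac{Ms}{1-\log(1+1/s)}\Big\rceil=Ms+O(M) \tag{8}$$

wide nodes.

*Rare nodes.* A node of length at least $\ell_0$ is **rare** if it is frequent neither for its small band nor for its large band. Within one column and one small band, every node after a rare node is rare.

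There are fewer than $D$ such rare nodes. Indeed, each is a suffix of some sequence, and so supplies a different occurrence of the shortest of them. The same statements hold for rows.

The **record** of a set of sequences consists of seven items.

**1)** At most $2M$ equations, for the longest common prefixes of lexicographic neighbours among the sequences, and likewise for suffixes. With these, one entry of a node implies all its entries.

**2)** A description of the entries shorter than $\ell_0$. For an unrestricted alphabet, give one entry per node, at most $15M$ equations. For fixed $L$, list the first and last $\ell_0$ symbols of every sequence, in $O(M\log2M)$ bits.

**3)** The equations of Lemma 2 for every small and every large band.

**4)** For each small band, a set that contains one entry of each wide node.

**5)** For each column and small band, a marked entry of the shortest rare node, if there is one. These are at most $MB$ equations.

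Any node $z$ not yet accounted for is narrow and rare, and is not marked in item 5. Its parent $u$ is then rare and lies in the same small band. The last two items deal with such nodes.

**6)** One entry of $z$, if its word $c$ is frequent for the large band of $z$.

There are at most $2D^2M$ such nodes per large band. To see this, take a row containing $u$. Let $e$ be the length of the longest suffix of that row's sequence that is frequent for the large band. Then $n/s<|c|\le e<a$, so $a\in(e,se)$. This interval depends only on the row and the large band, and it meets at most two small bands. Each row thus offers at most $2D$ choices of $u$. Finally, $u$ is the prefix parent of fewer than $D$ nodes, since they lie in different columns and each column gives an occurrence of $u$.

**7)** Three ranks, if $c$ is not frequent for the large band of $z$. Choose an entry $(i,j,n)$ of $z$, and file the following under column $j$ and the small band of $z$:

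- the rank of $u$ among the nodes of column $j$, counted upwards from the marked one;
- the rank of $c$ among the nodes that are proper suffixes of $u$, counted downwards;
- the lexicographic rank of $(b,i)$ among the pairs $(b',i'')$ for which the last $b'$ symbols of $P_{i''}$ form a node beginning with $c$.

The first rank is below $D$. The other two are below $D'$, because every object counted supplies a different occurrence of $c$ in the text of the large band.

These ranks can be resolved from the entries shorter than $n$, without knowing any symbols. The first gives an entry $(i',j,a)$. The second gives $|c|$ from the shorter entries of row $i'$. The pairs counted by the third come from the entries $(i'',j',b')$ with $b'\ge|c|$ for which $(i',j',|c|)$ is an entry. Only those with $b'\le b<n$ affect the rank. The result is the entry $(i,j,a+b-|c|)$ of $z$.

*The record determines the spectrum.* Suppose that two sets have the same record and the same entries shorter than $n$. If $n<\ell_0$, items 1 and 2 show that their entries of length $n$ agree.

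Otherwise, take a node of length $n$ of the first set. One of its entries is listed, or is implied by recorded equations, or is obtained from ranks that resolve identically for both sets. It is therefore an entry for the second set as well. By item 1, so are all entries of that node. Symmetry and induction on $n$ prove the claim.

### D. Size of the record

Put $X=\log M+K$. Then $\log MN=O(X)$ and $\log\ell_0+s=O(\log X)=O(X/s)$.

Items 1–3, 5 and 6 contain $O(MB+D^2MB')=O(MK/s)$ equations, and possibly the symbols of item 2. Item 7 takes $O(MBDs')=O(MK^2/s)$ bits. Everything except item 4 thus takes $O(MKX/s)$ bits.

For a small band starting at $\ell$, item 4 is a subset of size at most $W$ among $U=M^22^s\ell$ triples. Since $M\le W\le U$, there are at most $(3U/W)^W\le(3M2^s\ell)^W$ choices. Summation over the bands gives

$$W\sum_{t=0}^{B-1}\log\big(3M\ell_02^{s(t+1)}\big)\ \le\ MK\Big(\log M+\frac K2\Big)+O\Big(\frac{MKX}{s}\Big). \tag{9}$$

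Together with the lower bound (5), this yields the main count.

**Theorem 2.** *Uniformly in $M\ge1$, as $K=\log N\to\infty$,*

$$\log\kappa(M,N)=\Big(1+O\Big(\frac1{\log K}\Big)\Big)\,MK\Big(\log M+\frac K2\Big). \tag{10}$$

*For each fixed $L\ge2$, the same formula holds for $\log\kappa_L(M,N)$, uniformly in $M\ge1$, as $K=\log(N/\log2M)\to\infty$.*

For $M=1$ this recovers the leading term of [5].

Sequence assembly and superstring algorithms usually retain only the longest proper overlap of each pair. The upper bound applies to such matrices as well. For a lower bound, let $\pi_1,\dots,\pi_F$ in (4) be the rows of a Latin rectangle. Each pair then has at most one nonempty proper cross-bifix, so the matrix determines the spectrum.

By Hall's theorem [13], a Latin rectangle with $f<M$ rows can be extended by a row in at least $(M-f)!$ ways. The factor $(M!)^F$ in (5) may thus be replaced by $((M-F)!)^F$. If $K=o(M)$, the leading term is unchanged.

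**Corollary.** *In either case of Theorem 2, if $K\to\infty$ and $K=o(M)$, the number of matrices of longest proper overlaps is $2^{(1+o(1))MK(\log M+K/2)}$.*

## V. Search in Non-Equiprobable Data

Fix a source with $L\ge2$. Let $d$ be the dimension, over the rationals, of the span of the vectors

$$\mathbf e_x=(1,\log p_x),\qquad x=0,\dots,L-1. \tag{11}$$

Equiprobable data have $d=1$, all other binary data have $d=2$, and almost every source has $d=L$. Assume that $N\to\infty$ and $\log M=o(\log N)$.

For a word $w$, the pair $(|w|,\log\Pr(w))$ lies in the free abelian group of rank $d$ generated by the vectors (11). Its coordinates in a fixed basis are $O(|w|)$. Words of a given length $n$ therefore have only $O(n^{d-1})$ different probabilities.

*Upper bound.* If $(i,j,n)$ is an entry with word $z$, then $r_j^{(N-n)}=\Pr(P_j)/\Pr(z)$. By (1), the distribution is determined by the spectrum and the probabilities of the nodes and sequences.

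A narrow node needs no new information, because $\Pr(z)=\Pr(u)\Pr(v)/\Pr(c)$. The sequences, and the nodes shorter than 16, need $O(M\log N)$ bits. Each remaining wide node needs $(d-1)\log n+O(1)$ bits.

By (8) with $K=\log N$, there are $O(M\log N)$ such nodes. Summing over the bands shows that their values $\log n$ total at most $(1/2+o(1))M\log^2N$. Adding (10) gives

$$\log\nu(M,N)\le(d/2+o(1))\,M\log^2N. \tag{12}$$

*Lower bound.* Use the $L$-ary layered sets, with every $\pi_f$ equal to the identity. For $f\le F$, let the filler of $g_{f,i}$ have $t_0$ pieces $0$ and $t_x$ pieces $x0$ for each $x\neq0$, with all these numbers below $2^f$. Then append fewer than $MF$ zeros so that

$$|z_{f,i}|\equiv(f-1)M+i\pmod{MF}. \tag{13}$$

Take the largest $F$ with $2^F(\lambda+MF+2LF)<N/3$. Then $F=(1-o(1))\log N$, all nodes are shorter than $N/3$, and the last layer can be filled to length $N$.

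The vectors $\mathbf e_0$ and $\mathbf e_x+\mathbf e_0$, $x\ne0$, have rank $d$. Before the extra zeros, a filler therefore has at least $2^{fd}$ possible pairs of length and probability. The extra zeros merge at most $MF$ of them into one. Choosing the fillers successively gives at least

$$\prod_{f=1}^F\Big(\frac{2^{fd}}{MF}\Big)^M=2^{(d/2-o(1))M\log^2N} \tag{14}$$

different arrays $\big(|z_{f,i}|,\Pr(z_{f,i})\big)_{f\le F,\,i\le M}$.

Let $Q_m$ be the probability that the tests at two given positions $m$ apart both succeed. Successes are more than $2N/3$ apart, so the first $N$ tests contain at most two. Inclusion and exclusion give

$$\sum_{t=1}^k\Pr\{t\}=k\Pr\{1\}-\sum_{m=1}^{k-1}(k-m)\,Q_m,\qquad k\le N.$$

The distribution thus determines $Q_1,\dots,Q_{N-1}$.

Now $Q_{N-n}>0$ exactly when $n$ is the length of a node. In that case (13) identifies the node $z_{f,i}$, and $Q_{N-n}=\Pr(P_i)^2/\Pr(z_{f,i})$. The array is therefore determined by the distribution and the numbers $\Pr(P_i)$. These numbers have at most $(N+1)^{LM}$ joint values, which is negligible against (14).

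**Theorem 3.** *Fix a memoryless source with $L\ge2$ positive symbol probabilities and rank $d$. If $N\to\infty$ and $\log M=o(\log N)$, then*

$$\log\nu(M,N)=\Big(\frac d2+o(1)\Big)M\log^2N. \tag{15}$$

## VI. Concluding Remarks

A spectrum has about $M^2N$ indicators, but few of them can be chosen freely. To leading order, each doubling of the length offers $M$ independent choices, each consisting of a partner and an overlap length. The layered sets (4) exhaust this freedom, and binary symbols suffice for the leading term when $\log\log2M=o(\log N)$.

The unrestricted alphabet in Theorem 1 is essential. For fixed $L$, no test on a bounded number of sequences can work. The table with only default entries has no $L$-ary realization when $M>L^N$, although its restrictions of bounded size have one once $N$ is large.

Three questions remain open here. The error term in (10) is weaker than the one known for $M=1$, and is probably far from optimal. The number of distributions is not determined when $\log M$ is comparable to $\log N$ or larger. Finally, the "soft" indicators proposed in [1] would require a version of the detour rule that tolerates channel errors.
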